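# RECOVERING EDGES FROM PROJECTIONS AT UNKNOWN ANGLES: THE 2/3 LAW FOR SETS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

A planar object is observed through $N$ projections, each in white noise of level $\sigma$, at independent uniform angles *which are not recorded*. When angles are known, Candès and Donoho showed that objects with $C^2$ edges can be recovered with mean squared error $\varepsilon^{4/5}$, up to logarithms. Here $\varepsilon$ corresponds to $\sigma/\sqrt N$.

We determine what replaces this law for indicators of sets with $C^s$ boundary, $s\ge2$, in general position. This means that the boundary avoids the center of rotation, its tangencies with circles about that center are nondegenerate, and the moments of the set obey a quantitative asymmetry condition. For fixed $\sigma$, the minimax mean squared error modulo rotations and reflections has exact order $N^{-s/(2s+2)}$. For $C^2$ edges this is $\varepsilon^{2/3}$. For bounded $\sigma\ge N^{-1/(2s-1)}$ the order is $(\sigma^3/N)^{s/(2s+2)}$, up to a power of $\log(2+1/\sigma)$. When $s=2$, the $4/5$ law reappears at the lower end of this range.

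The polynomial rate is due to the edge. For $C^\beta$ objects, $\beta\ge1$, with the same asymmetry and fixed $\sigma$, the minimax error has order $(\log\log N/\log N)^{2\beta}$.

In the three-dimensional model of single-particle microscopy we prove a polynomial rate, with an unoptimized exponent, for piecewise $C^2$ objects which jump across a positively curved convex surface and obey two asymmetry conditions.

*AMS 2020 subject classifications.* Primary 62G20, 62C20; secondary 44A12, 92C55.

*Key words and phrases.* Radon transform, unknown view angles, edge, minimax estimation, Gaussian mixtures, electron microscopy.

## 1. Introduction

Consider an object $f$, supported in the unit disc, which can be seen only through its projections
$$Rf(t,\theta)=\int f(t\omega_\theta+t'\omega_\theta^\perp)\,dt',\qquad \omega_\theta=(\cos\theta,\sin\theta).$$
Candès and Donoho [6] asked how accurately an object with edges can be recovered when $Rf$ is observed in white noise of level $\varepsilon$. For functions which are $C^2$ away from a $C^2$ curve, the minimax mean squared error is $\varepsilon^{4/5}$, up to logarithms. Their reconstruction matches each piece of edge to the place in the $(t,\theta)$ plane where the rays are tangent to it. It therefore depends on knowing $\theta$.

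In single-particle electron microscopy the viewing direction is unknown. Many copies of an object lie in random orientations, and each is imaged once. Radiation damage limits the quality of every image, so no single view can be oriented exactly, however many others are collected. We ask how well edges can be recovered in this situation.

### 1.1. Unlabeled projections

We observe
$$Y_n(dt)=Rf(t,\theta_n)\,dt+\sigma W_n(dt),\qquad |t|\le1,\quad n=1,\dots,N.\tag{1.1}$$
The $W_n$ are independent Wiener processes, and $\sigma$ is known. The $\theta_n$ are independent, uniform and unobserved. The law of the data does not change when $f$ is rotated or reflected, so we use
$$d(\hat f,f)=\min_{O\in O(2)}\|\hat f-f\circ O\|_2,\qquad \mathcal M(N,\sigma,\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\,d(\hat f,f)^2.$$
Estimators may be randomized.

### 1.2. Earlier approaches

One line of work estimates the angles first. Goncharov [10] and Basu and Bresler [4] orient projections through their moments, and [7, 14] order them by graph methods. At fixed $\sigma$, the errors in the individual angles do not tend to zero.

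A second line, going back to Kam [11], estimates averages over the unknown orientation. Panaretos [13] studies identifiability and consistency. The papers [2, 3, 9] determine sample complexity in models of fixed finite dimension. For alignment without projection, [8] treats growing dimension and [1] treats functions, under lower bounds on Fourier coefficients. These last works show that slow Fourier decay helps alignment.

We know of no earlier nonparametric minimax rate for (1.1).

### 1.3. Objects in general position

Fix $s\ge2$, $A\ge1$ and an integer $D\ge3$. We use rotation-invariant $C^s$ norms. For integer $s$, the derivatives of order $s$ are assumed continuous. We impose three conditions on $f=1_B$.

**(S)** *Smoothness.* The set $B=\{F\ge0\}$ lies in the unit disc, where $\|F\|_{C^s}\le A$ and $|F|+|\nabla F|\ge1/A$.

**(T)** *Tangencies.* On $\Gamma=\partial B$, the function $r(y)=|y|$ and its arclength derivatives obey $r\ge1/A$ and $|\dot r|+|\ddot r|\ge1/A$.

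**(M)** *Moments.* Put $M_j(\theta)=\int t^jRf(t,\theta)\,dt$ and $M=(M_1,\dots,M_D)$. Then $\max M_2-\min M_2\ge1/A$. Moreover, some complex polynomial $z$, of degree at most $D$ and with coefficients bounded by $A$, satisfies $z(M(\theta))=e^{i\theta}$ for all $\theta$.

Let $\mathcal B^s$ be the class of these sets, identified with their indicators. They may have several components and holes. The polynomial $z$ is unknown.

Condition (T) says quantitatively that $r$ is a Morse function on $\Gamma$, which is a generic property. Condition (M) is generic too. Put $\mu_{jk}=\int x_1^jx_2^kf$, and choose axes with $\mu_{01}=0$. With $\mathsf c=\cos\theta$ and $\mathsf s=\sin\theta$,
$$\begin{aligned}M_1&=\mu_{10}\mathsf c,\qquad M_2=\mu_{20}\mathsf c^2+2\mu_{11}\mathsf{cs}+\mu_{02}(1-\mathsf c^2),\\ M_3&=\mu_{30}\mathsf c^3+(3\mu_{21}-\mu_{03})\,\mathsf c\cdot\mathsf{cs}+3\mu_{12}\mathsf c(1-\mathsf c^2)+\mu_{03}\mathsf s.\end{aligned}$$
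Solving successively for $\mathsf c$, $\mathsf{cs}$ and $\mathsf s$ gives (M), with $D=3$ and locally uniform $A$, whenever
$$\mu_{10}\mu_{11}\mu_{03}\ne0.\tag{1.2}$$

Centered objects are allowed as well. Suppose $M_2$ is not constant. In principal axes, $\mathsf c^2$ is affine in $M_2$, and $M_j=\mathsf cP_j(\mathsf c^2)+\mathsf sQ_j(\mathsf c^2)$ for odd $j$. By Cramer's rule and Bézout's identity, $z$ exists whenever $P_3Q_5-P_5Q_3$ and $P_3Q_7-P_7Q_3$ are coprime.

### 1.4. Statistical estimation

Our main result, Theorems 1 and 2, is the following. *For $A$ large enough and fixed $\sigma$,*
$$\mathcal M(N,\sigma,\mathcal B^s)\asymp N^{-s/(2s+2)}.$$
The theorems also give the dependence on $\sigma$. For $s=2$ and $N^{-1/3}\le\sigma\le\sigma_0$, with $\sigma_0$ fixed,
$$c\,\sigma N^{-1/3}\big(\log(2+1/\sigma)\big)^{-1/6}\le\mathcal M(N,\sigma,\mathcal B^2)\le C\,\sigma N^{-1/3}.$$
The model of [6] has the same total exposure when $\varepsilon\asymp\sigma/\sqrt N$. Thus, at fixed $\sigma$, losing the angles lowers the exponent from $4/5$ to $2/3$. The gap narrows as the views improve, and closes at $\sigma=N^{-1/3}$.

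With known angles, an edge makes recovery harder. Here the comparison is reversed: by Theorem 3, smooth objects obeying (M) can be recovered only at a logarithmic rate. Theorem 4 gives a polynomial rate in three dimensions for asymmetric, piecewise smooth objects with a convex edge.

### 1.5. The 2/3 exponent: a heuristic

One view determines its angle to within about $\sigma$. We therefore expect the angular harmonics of $f$ of order up to $K\approx1/\sigma$ to remain accessible.

For a general function, boundedly many harmonics say little. However, a set in $\mathcal B^s$ meets each circle about the origin in boundedly many arcs, and these are determined by boundedly many Fourier coefficients.

Now displace the edge by $w=L^s$ along a length $L$. We will see that this puts energy $O(w^2L^2)$ in each angular harmonic of the sinogram. The displacement should be detectable when $NKw^2L^2\approx\sigma^2$. This gives
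$$L\approx\lambda_*:=(\sigma^3/N)^{1/(2s+2)},$$
and squared error $\lambda_*^s$.

### 1.6. Contents

Section 2 learns the polynomial $z$ from the data. Section 3 uses it to estimate integrals of $f$ over thin annuli. Section 4 shows that these integrals locate the edge. Sections 5 and 6 prove the upper and lower bounds. Sections 7 and 8 treat smooth objects and three dimensions. Section 9 is a discussion, and the Appendix proves the main geometric estimate.

Constants $c,C$ depend only on the parameters of the class and on an upper bound $\sigma_0$ for $\sigma$. The symbol $\ell_N$ denotes a factor $C(\log N)^C$, which may change from line to line. We take $N$ large throughout. We write $\langle f,\phi\rangle=\int f\phi$, and $E_\theta$ for the average over $\theta$.

## 2. Calibrating the angle

### 2.1. Imaginary noise

We borrow a device from the measurement error literature [15]. For each view, generate an independent Wiener process $W'$ and put $Y^*=Y+i\sigma W'$.

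The law of $W+iW'$ is invariant under multiplication by unimodular constants. So every homogeneous polynomial of positive degree in this noise has mean zero. Hence
$$E[P(Y^*)\mid\theta]=P(Rf(\cdot,\theta))\tag{2.1}$$
for every polynomial $P$ in finitely many functionals $\int a\,dY^*$. We write
$$X=\Big(\int t^j\,Y^*(dt)\Big)_{1\le j\le D}=M(\theta)+\sigma Z,$$
where $Z$ is a complex Gaussian vector independent of $\theta$.

### 2.2. Learning the polynomial

**Lemma 1.** *Let $|f|\le A$ obey* (M). *From the first half of the views one can compute a polynomial $\hat z$, of degree at most $D$ and with coefficients bounded by $A$, with the following property. Outside an event of probability $Ce^{-cN}$, there are an $\alpha$ and a sign such that*
$$\sup_\theta|\hat z(M(\theta))-e^{i(\alpha\pm\theta)}|\le\eta.$$
*Here $\eta$ is a random variable, independent of the second half, with $E\eta^2\le C\sigma^2/N$ and $P(\eta>\ell_N\sigma/\sqrt N)\le N^{-2}$.*

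**Proof.** Call a polynomial in $m\in\mathbf R^D$ odd if it changes sign under $m_j\mapsto(-1)^jm_j$. Since $M_j(\theta+\pi)=(-1)^jM_j(\theta)$, the polynomial in (M) may be replaced by its odd part.

Consider triples $(z,a_1,a_2)$, where $z$ is odd and obeys the stated bounds, and $a_1,a_2$ are real and bounded by a large constant. Attach to each triple the real polynomials
$$e_1=|z|^2-1,\qquad e_2=\operatorname{Re}z^2-a_1m_2-a_2,$$
extended as polynomials to $\mathbf C^D$. Let Ave denote the average over the first half of the views. Choose the triple minimizing $\max|\mathrm{Ave}\,(e_lP)(X_n)|$, the maximum being over $l=1,2$ and monomials $P$ of degree at most $2D^3$.

Let $\eta_0$ be the maximum of $|\mathrm{Ave}\,[P(X_n)-P(M(\theta_n))]|$ over monomials of degree at most $2D^3+2D$. The summands are centered by (2.1), and bounded by $C\sigma(1+|Z_n|)^C$. The Marcinkiewicz–Zygmund inequality gives $\|\eta_0\|_q\le Cq^C\sigma/\sqrt N$ for $q\ge2$. Taking $q=2$ and $q=\log N$ shows that $\eta=C\eta_0$ has the required size.

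Write $M_2(\theta)=b_0+b_1\cos2(\theta-\theta_0)$, with $b_1\ge1/(2A)$. Multiplying the polynomial in (M) by $e^{-i\theta_0}$ yields a triple for which $e_1$ and $e_2$ vanish on the curve $M(\theta)$. Its criterion is $O(\eta_0)$. The chosen triple therefore satisfies
$$\mathrm{Ave}\,(e_lP)(M(\theta_n))=O(\eta_0).$$

Now $e_l\circ M$ is a trigonometric polynomial of degree at most $2D^2$. By (M), each $e^{ik\theta}$ with $|k|\le2D^2$ is a bounded combination of the $P(M(\theta))$. With probability $1-Ce^{-cN}$, the empirical Gram matrix of these exponentials is within $1/2$ of the identity. On that event, $\|e_l\circ M\|_\infty=O(\eta_0)$.

We may assume $\eta_0$ is small, since otherwise the claim is trivial. Put $\zeta=\hat z\circ M$. After a shift of $\theta$,
$$|\zeta|^2=1+O(\eta_0),\qquad \operatorname{Re}\zeta^2=b\cos2\theta+b'+O(\eta_0),\qquad b\ge0.$$
Since $\zeta(\theta+\pi)=-\zeta(\theta)$, the curve $\zeta$ crosses both axes. So the extreme values of $\operatorname{Re}\zeta^2$ are $\pm1+O(\eta_0)$. This forces $b=1+O(\eta_0)$ and $b'=O(\eta_0)$. Consequently
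$$(\zeta-e^{i\theta})(\zeta+e^{i\theta})(\zeta-e^{-i\theta})(\zeta+e^{-i\theta})=\zeta^4-2\zeta^2\cos2\theta+1=O(\eta_0).$$
For trigonometric polynomials of bounded degree, compactness shows that the sup norm of a product is at least $c$ times the product of the sup norms. At most one of our four factors has norm below $1$. Hence one has norm $O(\eta_0)$. □

Rotating or reflecting $f$, and relabeling the angles accordingly, leaves the data unchanged. Conditionally on the first half of the views, we may thus assume
$$|\hat z(M(\theta))-e^{i\theta}|\le\eta.\tag{2.2}$$

## 3. Annular test functions

### 3.1. Definition

Let $K_\sigma$ be the largest power of $2$ not exceeding $\max(1,1/\sigma)$. Fix a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$, and an integer $p$ to be specified in Section 4.1. Put $d_K(\zeta)=K^{-1}\sum_{k=0}^{K-1}\zeta^k$.

A *test* is a function given in polar coordinates by
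$$\phi(r,\varphi)=\chi\Big(\frac{r-r_0}b\Big)\big(K(\zeta-1)\big)^jd_K(\zeta)^p,\qquad\zeta=e^{i(\varphi-\varphi_0)}.$$
Here $K$ and $b$ are powers of $2$, with $1\le K\le K_\sigma$ and $1/N\le b\le\min(1/K,1/(8A))$. The other parameters range over
$$r_0\in b\mathbf Z\cap[1/(2A),2],\qquad\varphi_0\in\frac{2\pi}{100pK}\mathbf Z,\qquad0\le j\le p-2.$$
The number of tests is polynomial in $N$. The angular factor is a polynomial in $e^{i\varphi}$ of degree at most $pK$. It is bounded by $C|d_K|^2$, because $K(\zeta-1)d_K=\zeta^K-1$.

Write $\phi=\sum_k\phi_k$ for the expansion in angular harmonics, and put $\phi^{(m)}=\sum_k\binom km\phi_k$. Bernstein's inequality [18] states that $\|q'\|\le n\|q\|$ in $L^1$ and $L^2$ of the circle, for polynomials $q$ of degree $n$. Iterating it gives
$$\begin{aligned}\|\phi^{(m)}\|_1+b\|\nabla\phi^{(m)}\|_1&\le C\tbinom{pK}m\,b/K,\\ \|\phi^{(m)}\|_2+b\|\nabla\phi^{(m)}\|_2&\le C\tbinom{pK}m\,(b/K)^{1/2}.\end{aligned}\tag{3.1}$$

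### 3.2. Duals in the Radon domain

For smooth, compactly supported $\phi$, put
$$U=\tfrac12|\partial_t|R\phi,\qquad G(\theta)=\int U(t,\theta)Rf(t,\theta)\,dt.$$
The Radon isometry, as used in [6, Section 4], gives
$$E_\theta G=\langle f,\phi\rangle,\qquad E_\theta\|U(\cdot,\theta)\|_2^2=c\int|\xi||\hat\phi|^2\le C\|\phi\|_2\|\nabla\phi\|_2.\tag{3.2}$$
We also need to bound the variability caused by the random angle.

**Lemma 2.** *If $f=1_B$ obeys* (S), *then $E_\theta|G|^2\le C\|\phi\|_1\|\nabla\phi\|_1$.*

**Proof.** The operator $|\partial_t|^{-1}$ has kernel $-\pi^{-1}\log|t|$. With $\omega=\omega_\theta$ and $\mathbf n$ the outer normal, it follows that
$$G(\theta)=\frac1{2\pi}\int_\Gamma\int(\omega\cdot\mathbf n(y))\,(\omega\cdot\nabla\phi(x))\log|(x-y)\cdot\omega|\,dx\,dy.$$
For $h>0$, write $\log|t|=\frac12\log(t^2+h^2)-\frac12\log(1+h^2/t^2)$. Integrate the first part by parts in $x$. Then $|\phi|$ appears against a kernel bounded by $(t^2+h^2)^{-1/2}$, and $|\nabla\phi|$ against $\log(1+h^2/t^2)$. These kernels have $L^2(\mathbf R)$ norms $Ch^{-1/2}$ and $Ch^{1/2}$.

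An even kernel $k\ge0$ which decreases in $|t|$ satisfies $E_\theta k(\rho\cos\theta)^2\le C\|k\|_2^2/\rho$. Also $\sup_x\int_\Gamma|x-y|^{-1/2}dy\le C$. Minkowski's inequality now gives
$$(E_\theta|G|^2)^{1/2}\le C\big(h^{-1/2}\|\phi\|_1+h^{1/2}\|\nabla\phi\|_1\big).$$
Optimize over $h$. □

### 3.3. Estimating the coefficients

Since $R$ commutes with rotations, the dual of a test has the form $U=\sum_{k=0}^{pK}U_k(t)e^{ik\theta}$. For a view in the second half of the sample, define
$$T(\phi)=\sum_k\hat z(X)^k\int_{-1}^1U_k(t)\,Y^*(dt).$$

**Lemma 3.** *Let $f\in\mathcal B^s$, and assume* (2.2) *with $\eta\le\sigma$. Conditionally on the first half of the views,*
$$E|T(\phi)|^2\le CK^{-3},\qquad|ET(\phi)-\langle f,\phi\rangle|\le C(\eta/\sigma)K^{-3/2}.$$

**Proof.** Let $U^{(m)}$ and $G^{(m)}$ correspond to $\phi^{(m)}$. Use (3.1), (3.2), Lemma 2, $b\le1/K$ and $\sigma K\le C$ to get
$$(E_\theta|G^{(m)}|^2)^{1/2}+\sigma(E_\theta\|U^{(m)}\|_2^2)^{1/2}\le C\tbinom{pK}mK^{-3/2}.$$
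Write $\hat z(X)=e^{i\theta}(1+\delta)$. Uniformly in $\theta$, we have $1+|\delta|\le\exp(\eta+C\sigma|Z|)$. The binomial theorem gives
$$T=\sum_m\delta^m\Big[G^{(m)}(\theta)+\sigma\int U^{(m)}(t,\theta)\,(W+iW')(dt)\Big].$$
Given $(\theta,Z)$, the stochastic integral has $L^2$ norm at most $C(1+|Z|)\|U^{(m)}(\cdot,\theta)\|_2$. Indeed, its component along $t,\dots,t^D$ is linear in $Z$, and the rest is independent of $Z$. Summing over $m$,
$$E[|T|^2\mid Z]^{1/2}\le C(1+|Z|)\exp\{pK(\eta+C\sigma|Z|)\}K^{-3/2}\le Ce^{C|Z|}K^{-3/2}.$$
This proves the first bound.

By (2.1), $E[T\mid\theta]=\sum_m\delta_0(\theta)^mG^{(m)}(\theta)$, where $|\delta_0|\le\eta$. The term $m=0$ has mean $\langle f,\phi\rangle$. The others contribute at most $C((1+\eta)^{pK}-1)K^{-3/2}\le C\eta K^{-1/2}$, which proves the second bound. □

## 4. Geometry of edges seen through annuli

In this section and the next, $N^{-1/(2s-1)}\le\sigma\le\sigma_0$. It follows that
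$$N^{-1/(2s-1)}\le\lambda_*\le\sigma,\qquad\lambda_*\le CN^{-1/(2s+2)}.\tag{4.1}$$

### 4.1. Turning points

By (S), $\Gamma$ has bounded length and a tubular neighborhood of fixed width. Call the zeros of $\dot r$ *turning points*. By (T), on each component of $\{|\dot r|<1/(2A)\}$ the function $\dot r$ is monotone, with $|\ddot r|\asymp1$, and vanishes once. So the turning points are $c$-separated, and $|\dot r|$ is comparable to the distance along $\Gamma$ to the nearest one.

They cut $\Gamma$ into at most $J=J(A)$ arcs on which $r$ is monotone. Each such arc meets a centered annulus of width $b$ in an arc of length at most $C\sqrt b$. We set $n_s=\lceil2s+4\rceil$ and $p=Jn_s+3$.

Fix a small constant $a>0$. With $y_c$ the turning point nearest to $y$ along $\Gamma$, put
$$\kappa(y)=\min\big(a,\,|r(y)-r(y_c)|^{1/2}\big).$$
This function is Lipschitz, and $\kappa\asymp|\dot r|$. If $0<\kappa(y)<a/2$, then $y$ has a *mirror point* $y^\dagger$ on the other side of $y_c$, with the same values of $r$ and $\kappa$. Moreover $|y-y^\dagger|\asymp\kappa(y)$.

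### 4.2. Two nearby sets

Let $\tilde B=\{\tilde F\ge0\}$ be a second member of $\mathcal B^s$, with boundary $\tilde\Gamma$. Put
$$\psi=1_{\tilde B}-1_B,\qquad u=\tilde F|_\Gamma.$$
Suppose $|B\triangle\tilde B|\le\delta^3$, with $\delta$ small. In any disc of radius $\delta$, each set agrees with a half-plane up to area $O(\delta^3)$. Centering such discs on either boundary shows that the two boundaries, and their normals, are within $O(\delta)$ of each other.

Hence $\tilde\Gamma=\{y+v(y)\mathbf n(y):y\in\Gamma\}$ is a normal graph of small slope. The set $B\triangle\tilde B$ is the union of the normal segments joining the two boundaries. On the segment over $y$, we have $\psi=\operatorname{sgn}u(y)$, and its length is $|v(y)|\asymp|u(y)|$.

The function $u$ has bounded $C^s$ norm. Taylor's theorem and the equivalence of norms on polynomials give, for an arc $I$ and any fixed dilate $I'$ of it,
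$$\sup_{I'}\big(|u|+|I||\dot u|\big)\le C\big(\sup_I|u|+|I|^s\big).\tag{4.2}$$

For $y\in\Gamma$, $L>0$ and $\kappa=\kappa(y)$, let $\Phi(y,L,K)$ be the set of tests with parameter $K$ and
$$\kappa L/C_0\le b\le C_0\kappa L,\qquad|r_0-r(y)|\le C_0\kappa L,\qquad|\varphi_0-\arg y|\le C_0/K.$$
Its cardinality is bounded. The next lemma is proved in the Appendix.

**Lemma 4.** *There are constants $c_1,C_0,C$ for which the following holds. Suppose $|B\triangle\tilde B|\le c_1$, and let $K\le K_\sigma$, $L$ and $w$ satisfy*
$$N^{-1/3}\le L\le c_1\kappa,\qquad KL\le2,\qquad\|u\|_\infty\le c_1L,\qquad w\le c_1\kappa L.$$
*Suppose $|u|\le w$ within arclength $L$ of $y$, and of its mirror point if it has one. Then*
$$|u(y)|\le C\Big(L^s+\frac L\kappa w+\Big(1+\frac1{\kappa K}\Big)\frac1L\max_{\phi\in\Phi(y,L,K)}|\langle\psi,\phi\rangle|\Big).$$

### 4.3. Global stability

**Lemma 5.** *Let $\tau=\ell_N/\sqrt N$, and suppose $|\langle\psi,\phi\rangle|\le\tau K^{-3/2}$ for every test. Then $|B\triangle\tilde B|\le\ell_N\lambda_*^s$, and*
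$$|u(y)|\le\ell_N\lambda_*^s\,\kappa(y)^{-s/(s+1)},\qquad\|u\|_\infty\le\ell_N\lambda_*^{3/2}.$$

**Proof.** *Step 1: the sets are close.* We use the classical argument from the Markov moment problem [12]. On the circle of radius $r_0$, the function $1_B$ changes value at an even number, at most $J$, of angles $\varphi_j$. The trigonometric polynomial $Q=\pm\prod_j\sin((\varphi-\varphi_j)/2)$ has there the sign of $2\cdot1_B-1$.

In the annulus $|r-r_0|\le b$ we then have $Q\psi\le0$, except on a set of angles of measure $C\sqrt b$. The tests with $K=1$ and their conjugates span the required harmonics, so
$$\int\chi\Big(\frac{r-r_0}b\Big)|Q||\psi|\le C(\tau+b^{3/2}).$$
For any $\delta>0$, we have $|Q|\ge c\delta^J$ outside a set of angles of measure $C\delta$. Sum over $r_0$, noting that $\psi$ is constant on $\{r<1/A\}$. This gives
$$|B\triangle\tilde B|\le C\delta+C\delta^{-J}(\tau/b+\sqrt b).$$
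Taking $b\asymp\sqrt\tau$ shows that $|B\triangle\tilde B|$, and hence $\|u\|_\infty$, tend to zero uniformly.

*Step 2: an envelope.* Let $\Lambda$ be a large constant, and now let $\delta$ be a small constant, chosen after $\Lambda$. Put
$$L_\lambda(y)=\lambda\kappa(y)^{-1/(s+1)},\qquad\kappa_\lambda=(\lambda/\delta)^{(s+1)/(s+2)}.$$
Thus $L_\lambda\le\delta\kappa$ exactly when $\kappa\ge\kappa_\lambda$. Let $\lambda$ be the smallest number, at least $\lambda_*$, such that
$$|u|\le\Lambda L_\lambda^s\quad\text{on }\{\kappa\ge\kappa_\lambda\}.\tag{4.3}$$
It exists by continuity, and tends to zero by Step 1. Extrapolating into $\{\kappa<\kappa_\lambda\}$ by (4.2) gives
$$\|u\|_\infty\le C\kappa_\lambda^s\le C\lambda^{3/2},\qquad|u|\le CL_\lambda^s\ \text{ on }\Gamma.\tag{4.4}$$
The constants in (4.4) may depend on $\Lambda$ and $\delta$. Since $\kappa^{-s/(s+1)}$ is integrable, it remains to show that $\lambda\le\ell_N\lambda_*$.

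*Step 3: a point of contact.* If $\lambda>\lambda_*$, equality holds in (4.3) at some $y$. Put $L=L_\lambda(y)$ and $\kappa=\kappa(y)$. There is an arc of length $L$ ending at $y$ on which $\kappa(\cdot)\ge\max(\kappa_\lambda,\kappa/2)$. The same is true at the mirror point. So (4.2) gives $|u|\le w:=C'\Lambda L^s$ within $L$ of both points, with $C'$ independent of $\Lambda$ and $\delta$.

Since $L^s\le L^2\le\delta\kappa L$ and $L\ge\lambda$, Lemma 4 applies for small $\delta$. We take $K$ to be the largest power of $2$ not exceeding $\min(K_\sigma,1/L)$. The first two terms of its bound total at most $C(\Lambda^{-1}+C'\delta)|u(y)|$, and can be absorbed. Thus
$$L^{s+1}\le C\big(1+(\kappa K)^{-1}\big)\tau K^{-3/2}.$$
If $K=K_\sigma$, then $\lambda^{s+1}=\kappa L^{s+1}\le C\tau\sigma^{3/2}$. Otherwise $K\asymp1/L$ and $\kappa K\ge1$, so $\lambda\le L\le C\tau^{2/(2s-1)}$. By (4.1), both cases give $\lambda\le\ell_N\lambda_*$. □

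## 5. Main result

Lemma 5 already leads to the rate $\lambda_*^s$ within logarithms. We remove the logarithms by a second fit, which averages errors along the edge.

### 5.1. Definition of estimator

Let $\bar T(\phi)$ be the mean of $T(\phi)$ over the second half of the views. Split that half into $\lceil C\log N\rceil$ blocks. Let $\check T(\phi)$ be the median of the block means, taken separately for real and imaginary parts.

Lemmas 1 and 3, Chebyshev's inequality within blocks and Hoeffding's inequality across blocks show the following. With probability $1-O(N^{-2})$,
$$|\check T(\phi)-\langle f,\phi\rangle|\le\tfrac14\tau K^{-3/2}\quad\text{for all tests},\tag{5.1}$$
for a suitable $\tau=\ell_N/\sqrt N$. Call a member of $\mathcal B^s$ *feasible* if its indicator satisfies (5.1) with $\frac12$ in place of $\frac14$. Any two feasible sets satisfy the hypothesis of Lemma 5.

Put $K=K_\sigma$ and $\kappa_1=(\log N)^{-C_1}$, with $C_1$ large. For $B\in\mathcal B^s$ and a function $e$ on the tests, define
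$$L(y)=\lambda_*\Big(1+\frac1{\kappa(y)K}\Big)^{1/(s+1)},$$
$$\|e\|_B=\lambda_*^{-s-1}\int_{\Gamma\cap\{\kappa\ge\kappa_1\}}L(y)^s\max_{\phi\in\Phi(y,L(y),K)}|e(\phi)|\,dy.$$
Note that $\int_\Gamma L^s\le C\lambda_*^s$.

Let $\hat B$ minimize, to within $\lambda_*^s$, the score
$$S(B')=\|\bar T-\langle1_{B'},\cdot\rangle\|_{B'}$$
over feasible sets. If no set is feasible, put $\hat B=\varnothing$. To make the choice measurable, one may search a countable $L^1$-dense subclass. The proof then compares $\hat B$ with members of that subclass approaching the true set.

### 5.2. Analysis of the estimator

We first claim that any two feasible sets satisfy
$$|B\triangle\tilde B|\le C\lambda_*^s+C\|\langle\psi,\cdot\rangle\|_B.\tag{5.2}$$
By Lemma 5, the part of $\Gamma$ where $\kappa<\kappa_1$ contributes at most $\ell_N\lambda_*^s\kappa_1^{1/(s+1)}\le\lambda_*^s$ to $\int_\Gamma|u|$.

Elsewhere we apply Lemma 4, with $L=L(y)$ and $w=\ell_N\lambda_*^s$. If $\kappa K\ge1$, then $KL\le2K\lambda_*\le2$. If not, then $K\le1/\kappa_1$ and $KL\to0$. The other hypotheses, and the inequality $Lw/\kappa\le L^s$, follow from Lemma 5 and (4.1), because $1/\kappa$ is at most a power of $\log N$. We obtain
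$$|u(y)|\le CL^s\Big(1+\lambda_*^{-s-1}\max_{\Phi(y,L,K)}|\langle\psi,\phi\rangle|\Big).$$
Integration proves (5.2).

Now let $B$ be the true set, oriented as in (2.2), and put $e=\bar T-\langle1_B,\cdot\rangle$. On the event (5.1), $B$ is feasible. Apply (5.2) with $\hat B$ as the base set. Then use the triangle inequality and $S(\hat B)\le S(B)+\lambda_*^s$. This gives
$$|B\triangle\hat B|\le C\big(\lambda_*^s+\|e\|_B+\|e\|_{\hat B}\big).$$

The normal projection from $\partial\hat B$ to $\Gamma$ is bi-Lipschitz. It moves points by at most $\ell_N\lambda_*^{3/2}$, and changes tangent directions by at most a negative power of $N$. Where $\kappa\ge\kappa_1$, it therefore moves points by $o(\kappa L)$ and changes $\kappa$ and $L$ by bounded factors. Hence
$$\|e\|_B+\|e\|_{\hat B}\le C\|e\|_B^+,$$
where $\|\cdot\|_B^+$ is defined using a larger $C_0$ and the cutoff $c\kappa_1$.

This last seminorm does not depend on the second half of the data, and each maximum in it involves boundedly many tests. By Lemma 3,
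$$E|e(\phi)|\le C\lambda_*^{s+1}(1+\eta\sqrt N/\sigma)$$
conditionally on the first half, outside the exceptional events of Lemma 1. Integrate along $\Gamma$ and use $E\eta\le C\sigma/\sqrt N$. The exceptional events contribute $O(N^{-2})$, since the loss is bounded. We have proved the following.

**Theorem 1.** *For $s\ge2$ and $N^{-1/(2s-1)}\le\sigma\le\sigma_0$,*
$$\sup_{B\in\mathcal B^s}E\,d(1_{\hat B},1_B)^2\le C(\sigma^3/N)^{s/(2s+2)}.$$

## 6. Lower bounds

**Theorem 2.** *Let $s\ge2$, $D\ge3$ and $A\ge A_0(s)$. For $0<\sigma\le\sigma_0$ and large $N$,*
$$\mathcal M(N,\sigma,\mathcal B^s)\ge c\bigg(\frac{\sigma^3}{N\sqrt{\log(2+1/\sigma)}}\bigg)^{s/(2s+2)}.$$

As in [6], we embed a hypercube of perturbed boundaries. The new step is to measure how much information about one perturbation survives the mixing over $\theta$.

### 6.1. Hypercubes

Start from the disc with center $(1/4,0)$ and radius $1/2$. The functions $x_2$, $x_1x_2$ and $x_2^3$ are linearly independent on its boundary. So a small smooth perturbation gives a positively curved convex set $B_0=\{r\le\rho_0(\varphi)\}$ obeying (T) and (1.2).

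Choose two disjoint angular intervals on which $|\rho_0'|\ge c$. In the first, place $m\asymp1/L$ points $\varphi_j$ with spacing $L$. Leave the second unperturbed. Let $h_0\ne0$ be smooth, supported in $(0,1)$, with integral zero. For $\xi\in\{0,1\}^m$, define
$$B_\xi=\Big\{r^2\le\rho_0(\varphi)^2+w\sum_j\xi_jh_0\Big(\frac{\varphi-\varphi_j}L\Big)\Big\},\qquad w=c_0L^s.$$
For small $c_0$ and large $A$, all these sets belong to $\mathcal B^s$, and their curvatures lie between two positive constants. Also $|B_\xi\triangle B_{\xi'}|=cwL\|\xi-\xi'\|_1$.

Minimizing over $O$ changes these distances only by a constant factor. Indeed, (M) implies that $B_0$ has no symmetry in $O(2)$. For small $L$, the optimal $O$ is therefore a rotation through a small angle $\alpha$. The unperturbed interval shows that $|B_\xi\triangle OB_{\xi'}|\ge c|\alpha|$, while $|B_{\xi'}\triangle OB_{\xi'}|\le C|\alpha|$. Hence
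$$d(1_{B_\xi},1_{B_{\xi'}})^2\ge cwL\|\xi-\xi'\|_1.\tag{6.1}$$

### 6.2. Information in one unlabeled view

For $g:\mathbf R/2\pi\mathbf Z\to L^2[-1,1]$, let $P_g$ be the law of $g(\theta)\,dt+\sigma W(dt)$, with $\theta$ uniform. Let $\mathsf H$ denote Hellinger distance.

**Lemma 6.** *Suppose that $g_0$ and $g_1$ both satisfy*
$$\sup_\theta\|g(\theta+h)-g(\theta)\|\le Ch\sqrt{\log(2/h)},\qquad0<h\le1.\tag{6.2}$$
*Suppose every Fourier coefficient in $\theta$ of $\Delta=g_1-g_0$ has norm at most $\varrho$. Then*
$$\mathsf H^2(P_{g_0},P_{g_1})\le C\varrho^2\sigma^{-3}\sqrt{\log(2+1/\sigma)}.$$

**Proof.** Let $p_a$ be the likelihood ratio of mean $a$ against pure noise, and $\partial_bp_a$ its derivative in the direction $b$. Integrals of these quantities are taken under pure noise. For $g$ on the segment from $g_0$ to $g_1$, define the seminorm
$$\mathcal I(\Delta)^2=\int\frac{(E_\theta\,\partial_{\Delta(\theta)}p_{g(\theta)})^2}{E_\theta\,p_{g(\theta)}}.$$
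This is the Fisher information along the segment, so $\mathsf H\le\sup_g\mathcal I(\Delta)$.

By Cauchy–Schwarz, any family of functions $q_\theta$ satisfies
$$\frac{(E_\theta q_\theta)^2}{E_\theta p_{g(\theta)}}\le E_\theta\frac{q_\theta^2}{p_{g(\theta)}}.\tag{6.3}$$
In particular, $\mathcal I(\Delta)^2\le\sigma^{-2}E_\theta\|\Delta\|^2$.

For high harmonics we sum by parts before using (6.3). Let $\Delta^j$ contain the harmonics $2^j\le|k|<2^{j+1}$, and put $h=2^{-j}$. On this range $|e^{-ikh}-1|\ge c$. So we can write
$$\Delta^j(\theta)=\Psi(\theta-h)-\Psi(\theta),\qquad E_\theta\|\Psi\|^2\le C2^j\varrho^2.$$
Then $E_\theta\,\partial_{\Delta^j(\theta)}p_{g(\theta)}=E_\theta q_\theta$, where
$$q_\theta=\partial_{\Psi(\theta)}p_{g(\theta+h)}-\partial_{\Psi(\theta)}p_{g(\theta)}.$$
With $v=(g(\theta+h)-g(\theta))/\sigma$, a Gaussian calculation gives
$$\sigma^2\int\frac{q_\theta^2}{p_{g(\theta)}}=(e^{\|v\|^2}-1)\|\Psi\|^2+e^{\|v\|^2}\langle\Psi,v\rangle^2.$$

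Let $j_0$ be the least $j\ge0$ with $2^{-j}\sqrt{j+1}\le\sigma$. For $j\ge j_0$, (6.2) gives $\|v\|\le C2^{-j}\sqrt{j+1}/\sigma\le C$. The last display is then at most $C\|v\|^2\|\Psi\|^2$. Using the first bound on $\mathcal I$ for the harmonics $|k|<2^{j_0}$, we find
$$\mathcal I(\Delta)\le\frac{C\varrho}\sigma\Big(2^{j_0/2}+\sum_{j\ge j_0}\frac{2^{-j/2}\sqrt{j+1}}\sigma\Big)\le\frac{C\varrho}\sigma2^{j_0/2}.$$
Finally, $2^{j_0}\le C\sigma^{-1}\sqrt{\log(2+1/\sigma)}$. □

### 6.3. Norm estimates

**Lemma 7.** *The sinograms of the $B_\xi$ obey* (6.2). *For adjacent vertices one may take $\varrho=CwL$.*

**Proof.** Rotation through a small angle $h$ changes the indicator only within distance $h$ of the boundary. Consider a line at distance $t$ from the nearer parallel support line. Because the curvature lies between positive constants, the line meets this neighborhood in length at most $Ch/\sqrt{h+t}$. Squaring and integrating over $t$ gives (6.2).

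Let $\psi$ be the difference of the indicators of adjacent vertices. It has integral zero, and $\|\psi\|_1\le CwL$. Its support has diameter $O(L)$. Since $|\rho_0'|\ge c$ there, the support meets each centered circle in length $O(w)$. So its $k$th angular harmonic $\psi_k$ obeys $\|\psi_k\|_2\le CwL^{1/2}$.

To bound $\|\psi_k\|_{\dot H^{-1}}$, it suffices by symmetry to pair $\psi$ with functions $V=v(r)e^{-ik\varphi}$ satisfying $\|\nabla V\|_2\le1$. On $1/8\le r\le1$ we have $\|v'\|_2+|k|\|v\|_2\le C$. Hence $|v|\le C|k|^{-1/2}$ there when $k\ne0$. The oscillation of $V$ on the support of $\psi$ is therefore at most
$$C\big(L^{1/2}+|k|^{-1/2}\min(1,|k|L)\big)\le CL^{1/2},$$
the second term being absent when $k=0$. Since $\int\psi=0$, this gives $\|\psi_k\|_{\dot H^{-1}}\le CwL^{3/2}$. By the Radon isometry,
$$\|R\psi_k\|_2^2=c\|\psi_k\|_{\dot H^{-1/2}}^2\le C\|\psi_k\|_2\|\psi_k\|_{\dot H^{-1}}\le Cw^2L^2.\qquad\square$$

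**Proof of Theorem 2.** Take $L^{2s+2}=c\sigma^3/(N\sqrt{\log(2+1/\sigma)})$. By Lemmas 6 and 7, the laws of the whole sample at adjacent vertices have squared Hellinger distance at most $1/4$. Under this condition, Assouad's lemma [16, Theorem 2.12] says that every estimator of $\xi$ has maximal expected Hamming loss at least $cm$.

Replacing an estimator of $f$ by the nearest vertex at most doubles its error in $d$. By (6.1), its maximal risk is at least $cmwL\ge cL^s$. □

## 7. Objects without edges

Let $\mathcal S^\beta$ be the class of functions supported in the unit disc which obey (M) and $\|f\|_{C^\beta}\le A$.

**Theorem 3.** *For $\beta\ge1$, $D\ge3$, $A\ge A_0(\beta)$ and fixed $\sigma>0$,*
$$\mathcal M(N,\sigma,\mathcal S^\beta)\asymp\Big(\frac{\log\log N}{\log N}\Big)^{2\beta}.$$

**Proof.** Constants may now depend on $\sigma$.

*Upper bound.* Regard $x$ as a complex number. For $j\ge k$,
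$$\int x^j\bar x^kf=2^{j+k}\tbinom{j+k}j^{-1}E_\theta\big[e^{i(j-k)\theta}M_{j+k}(\theta)\big].$$
Estimate the expectation by averaging $\hat z(X)^{j-k}\int t^{j+k}\,dY^*$ over the second half of the views. For $j+k\le K$, the mean squared error is at most $K^{CK}/N$, by (2.1), Lemma 1 and Gaussian moment bounds.

The $L^2$ projection of $f$ onto polynomials of degree $K$ on the disc is a linear function of these moments, with norm at most $C^K$. By Jackson's theorem, it is within $CK^{-\beta}$ of $f$. The risk is thus at most $K^{CK}/N+CK^{-2\beta}$. Take $K=\lfloor c\log N/\log\log N\rfloor$.

*Lower bound.* We match moments, in the manner of [3]. Let $\chi_0(r)\ge0$ be a smooth bump supported in an annulus. Let $f_0$ be $\chi_0$ times a cubic polynomial, chosen so that (1.2) holds. Put
$$f_\pm=f_0\pm\psi,\qquad\psi=K^{-\beta}\chi_0(r)\cos K\varphi.$$
For $K>D$ the perturbation does not change $M$, so $f_\pm\in\mathcal S^\beta$.

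By orthogonality of harmonics,
$$\|f_+-f_-\circ O\|_2^2=\|f_0-f_0\circ O\|_2^2+\|\psi+\psi\circ O\|_2^2.$$
If $O$ is a rotation through at most $1/K$, the second term is at least $cK^{-2\beta}$. Otherwise (M) shows that the first is at least $cK^{-2}$. Hence $d(f_+,f_-)^2\ge cK^{-2\beta}$.

Let $g_\pm=Rf_\pm$. The tensors $E_\theta g_+^{\otimes k}$ and $E_\theta g_-^{\otimes k}$ differ only through terms containing $R\psi$ an odd number of times. The frequencies in such a term are within $3k$ of odd multiples of $K$. So the tensors agree when $3k<K$.

Since $\int p_ap_b=\exp(\langle a,b\rangle/\sigma^2)$, the densities $p_\pm$ of one view satisfy
$$\int(p_+-p_-)^2=\sum_k\frac{\|E_\theta g_+^{\otimes k}-E_\theta g_-^{\otimes k}\|^2}{\sigma^{2k}k!}\le\sum_{k\ge K/3}\frac{C^k}{k!}\le K^{-cK}.$$
For $K=\lceil C\log N/\log\log N\rceil$, the total variation distance between the two laws of the sample tends to zero. The two-point bound completes the proof. □

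## 8. Three dimensions

Now let $f$ be supported in the unit ball of $\mathbf R^3$. We observe
$$Y_n(dy)=\Big(\int f(Q_n(y,x_3))\,dx_3\Big)dy+\sigma W_n(dy),\qquad y\in\mathbf R^2,\ |y|\le1,$$
where the $Q_n$ are independent, uniform on $SO(3)$ and unobserved. The loss is taken modulo $O(3)$, and $\sigma$ is fixed.

### 8.1. The class

Let $g(t,\omega)$ be the integral of $f$ over the plane $x\cdot\omega=t$. Let $e_1,\dots,e_D$ be equally spaced unit vectors in $\mathbf R^2\times\{0\}$. Fix $\nu\ge1$. The class $\mathcal C$ consists of the functions $f=f_1+f_21_B$ with the following properties.

1. We have $\|f_1\|_{C^2},\|f_2\|_{C^2}\le A$, and $f_2\ge1/A$ on $B$.
2. The set $B$ is convex, lies in the unit ball, and contains the ball of radius $1/A$ about the origin. Its boundary is $C^2$, with principal curvatures in $[1/A,A]$.
3. With $H$ the support function of $B$, for all rotations and unit vectors,
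$$\max_j|H(Qe_j)-H(Q'e_j)|\ge|Q-Q'|^\nu/A,\tag{8.1}$$
$$\|g(\cdot,\omega)-g(\cdot,\omega')\|_1\ge|\omega-\omega'|^\nu/A.\tag{8.2}$$

The last two conditions say that silhouettes separate views and that profiles separate directions. Examples are obtained as follows. Take $D\ge23$ and $H=\frac12+P$, with $P$ a small polynomial of degree at most $13$. For $Q\ne Q'$, at least seven of the pairs $\{Qe_j,Q'e_j\}$ are disjoint two-point sets. So a collision in (8.1) imposes at least seven independent linear conditions on $P$. The pairs $(Q,Q')$ form a set of dimension six. Hence almost every $P$ has no collision.

Similarly, the moments of $g(\cdot,\omega)$ of orders $1,3,5,7,9$ are homogeneous polynomials in $\omega$, which can be varied freely through $f_1$. Generically they separate points of the sphere. Finally, an injective polynomial map on a compact real algebraic set has a Hölder inverse, by the Łojasiewicz inequality [5]. This gives (8.1) and (8.2) for some $A$ and $\nu$.

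### 8.2. A polynomial rate

**Theorem 4.** *There are $\gamma=\gamma(D,\nu)>0$ and an estimator such that, for fixed $\sigma$,*
$$\sup_{f\in\mathcal C}E\,d(\hat f,f)^2\le CN^{-\gamma}.$$

The edge lets us build a polynomial of *bounded* degree in the data which singles out a small set of orientations.

**Proof.** *The estimator.* Let $h$ be small. For $e$ in an $h$-net of the unit circle which includes the $e_j$, put
$$X_{e,l}(Q)=\int_{lh}^{(l+1)h}g(t,Qe)\,dt.$$
These $O(h^{-2})$ quantities are integrals of the noiseless view over strips. By the analogue of (2.1), the $Q$-average of each monomial in them of degree at most $8D+1$ has an unbiased estimate with variance $O(1/N)$.

Choose $\hat f\in\mathcal C$ to minimize, within $1/N$, the largest discrepancy from these estimates. Take $h$ to be a sufficiently small negative power of $N$. By Chebyshev's inequality, with probability $1-O(h)$ all these averages for $\hat f$ and $f$ agree to within $h^{16D+6}$. We work on this event.

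*Selecting one orientation.* Let $\delta$ be the distance from the plane $x\cdot\omega=t$ to the nearer parallel support plane of $B$. We claim that
$$|\partial_tg|\le C,\qquad|\partial_t^2g|\le C\delta^{-3}.\tag{8.3}$$
This is clear if the plane misses $B$. Otherwise the section has perimeter $O(\sqrt\delta)$, and its boundary moves with speed $O(1/\sqrt\delta)$ as $t$ varies. That gives the first bound. Also, $B$ contains a ball of radius $c\delta$ centered on the plane. In polar coordinates about that center, rays cross $\partial B$ at angle at least $c\delta$. Differentiating the boundary radius implicitly twice gives the second bound.

Fix $Q_0$ and put $t_j=H(Q_0e_j)\ge1/A$. Define
$$G_j=h^{-4}\sum_{|lh-t_j|\le3h}\big(X_{e_j,l-1}-2X_{e_j,l}+X_{e_j,l+1}\big)^2,\qquad V=\prod_{j=1}^DG_j^4.$$
By (8.3), $G_j\le C$ always, and $G_j(Q)\le Ch$ when $|H(Qe_j)-t_j|>h^{1/6}$.

On the other hand, $G_j(Q)\ge c$ when $|Q-Q_0|\le h$. Indeed, $f_1$ contributes $O(h^3)$ to each second difference. The function $f_21_B$ puts no mass in the bins beyond $H(Qe_j)$, and mass at least $ch^2$ in the last full bin before it.

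Thus $E_QV\ge ch^3$. By (8.1), $V\le Ch^4$ outside a set of diameter $\rho=Ch^{1/(6\nu)}$ containing $Q_0$. The probability measure proportional to $V$ has mass $O(h)$ outside that set.

*Matching the views.* Apply the same polynomial $V$ to $\hat f$. Its coefficients are $O(h^{-16D})$, so the averages of $V$ and $VX_{e,l}$ change by $O(h^6)$. In particular the average of $V$ is still at least $ch^3$. The upper bounds above hold for $\hat f$ too. So the corresponding measure has mass $1-O(h)$ within distance $\rho$ of some $Q_0'$.

Since both objects have bounded variation, their profiles are Lipschitz in $\omega$ as elements of $L^1(dt)$. For the same reason, averaging over bins changes a profile by $O(h)$ in $L^1$. Comparing the weighted means of the $X_{e,l}$ therefore gives
$$\|g_f(\cdot,Q_0e)-g_{\hat f}(\cdot,Q_0'e)\|_1\le C\rho\quad\text{for all unit }e\in\mathbf R^2\times\{0\}.\tag{8.4}$$

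*Assembling the views.* The last step is a form of the common lines argument [10, 17]. For each $\omega$, use (8.4) to choose a direction $\Theta(\omega)$ with $\|g_f(\cdot,\omega)-g_{\hat f}(\cdot,\Theta(\omega))\|_1\le C\rho$. By (8.2) for $\hat f$,
$$|\Theta(Q_0e)-Q_0'e|\le C\rho^{1/\nu}\quad\text{for every }Q_0\text{ and }e.$$
Any two directions lie in a common view. So $\Theta$ preserves inner products up to $C\rho^{1/\nu}$. Applying this to the coordinate vectors shows that $\Theta$ is within $C\rho^{1/\nu}$ of some $O\in O(3)$.

By the projection-slice theorem, the Fourier transforms of $f$ and $\hat f\circ O$ differ everywhere by at most $C\rho^{1/\nu}$. Bounded functions of bounded variation have Fourier energy $O(1/m)$ beyond frequency $m$. Hence
$$d(\hat f,f)^2\le C\big(m^3\rho^{2/\nu}+1/m\big).$$
Choosing $m=\rho^{-1/(2\nu)}$ gives a positive power of $h$. □

## 9. Discussion

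### 9.1. Scope

The exponent $2/3$ also appears in [6], as the suboptimal rate of wavelet methods with known angles. Here it is a limit for all methods.

Our sharp rates for edges concern planar indicator functions obeying (S), (T) and (M). We have used uniform orientations and a known center of rotation. We give no sharp upper bound for $\sigma<N^{-1/(2s-1)}$. The estimators of Sections 5 and 8 search over a class of objects, and we make no claim about their running time.

### 9.2. An open problem

Theorem 1 uses the edge as a constraint: it leaves only a few unknowns on each circle. Theorem 4 uses it as a marker, which orients the smooth parts of the object as well. We do not know the minimax exponent when both effects are present, either for piecewise $C^2$ objects in the plane with a jump bounded below or for the class $\mathcal C$.

## APPENDIX: PROOF OF LEMMA 4

We choose a thin annulus which crosses the edge near $y$. We then choose an angular polynomial which suppresses every other crossing. Points of $\Gamma$ near $y$ are identified with their arclength coordinates. The constant $c_2$ below is small, and $c_1$ is chosen last.

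### A.1. Localization in radius

Let $m=\sup\{|u(y')|:|y'-y|\le c_2L\}$. We may assume $m\ge L^s$. By (4.2), this arc contains a subarc $I$ of length $cL$ on which $u$ has constant sign and $|u|\ge m/2$.

Within arclength $L$ of $y$ or $y^\dagger$, we have $|\dot r|\asymp\kappa$. So there are admissible test parameters with
$$b\asymp\kappa L,\qquad[r_0-2b,r_0+2b]\subset r(I).$$
For small $c_2$, we have $|r-r_0|>2b$ at $y\pm L$ and $y^\dagger\pm L$. For small $c_1$, we have $|v|\le Cw\le b/4$ within arclength $L$ of $y$ and $y^\dagger$.

Let $\Omega$ be the part of $B\triangle\tilde B$ in the annulus $|r-r_0|\le b$.

### A.2. The other crossings

We first describe $\Omega$ over a neighborhood $\mathcal N$ of $y$ in $\Gamma$ of fixed size.

If $\kappa\ge a/2$, let $\mathcal N$ be an arc of fixed length about $y$ on which $|\dot r|\ge c$. Since $|v|\le Cc_1L$, the part of $\Omega$ over $\mathcal N$ lies over $I$.

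If $\kappa<a/2$, let $\mathcal N$ be the component of $\{\kappa(\cdot)<a\}$ containing $y$. Say that $r$ has a maximum there, and that $y^\dagger<y$. The other cases are symmetric. Let $\tilde r$ be the radius of the corresponding point of $\tilde\Gamma$. For small $a$, condition (T) for $\tilde B$ shows that $\tilde r$ has at most one turning point over $\mathcal N$.

Both $r$ and $\tilde r$ are below $r_0-b$ at $y^\dagger-L$ and $y+L$. Both are above $r_0+b$ at $y^\dagger+L$ and $y-L$. Consequently both exceed $r_0+b$ on $[y^\dagger+L,y-L]$, and both are below $r_0-b$ on $\mathcal N\setminus[y^\dagger-L,y+L]$. The normals over $\mathcal N$ are nearly radial, so the radius is monotone along each normal segment. Thus the part of $\Omega$ over $\mathcal N$ lies over $I\cup[y^\dagger-L,y^\dagger+L]$.

In either case, the base points of the rest of $\Omega$ satisfy $|r-r(y)|\le CL$. By Section 4.1, this remainder lies within $C\sqrt L$ of at most $J$ such base points $y_j\notin\mathcal N$. They are at distance at least $c$ from $y$ and have nearly the same radius. So their polar angles differ from that of $y$ by at least $c$.

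### A.3. Localization in angle

Let $\zeta_0$, $\zeta^\dagger$ and $\zeta_j$ be the directions of $y$, $y^\dagger$ and $y_j$, regarded as unimodular complex numbers. Put
$$\Pi(\zeta)=\frac{\zeta-\zeta^\dagger}{\zeta_0-\zeta^\dagger}\prod_j\Big(\frac{\zeta-\zeta_j}{\zeta_0-\zeta_j}\Big)^{n_s},$$
omitting the first factor if there is no mirror point. Its degree is at most $p-2$, and $|\zeta_0-\zeta^\dagger|\asymp\kappa$. Let $\varphi_0$ be the grid angle nearest to $\arg y$, and define
$$\phi^*=\chi\Big(\frac{r-r_0}b\Big)\,d_K(e^{i(\varphi-\varphi_0)})^p\,\Pi(e^{i\varphi}).$$

The derivatives of $\Pi$ are $O(1/\kappa)$, and $\Pi(\zeta_0)=1$. Expanding $\Pi$ about $e^{i\varphi_0}$ therefore writes $\phi^*$ as a combination of at most $p-1$ tests in $\Phi(y,L,K)$, with coefficients $O(1+1/(\kappa K))$.

We now estimate the three parts of $\langle\psi,\phi^*\rangle$.

1. *Over $I$.* Here $|e^{i\varphi}-\zeta_0|\le Cc_2L$. Since $KL\le2$ and $L\le c_1\kappa$, the angular factor has real part at least $1/2$. The sign of $\psi$ is constant, and $\chi=1$ on a part of $\Omega$ of area at least $cmL$. This contribution has modulus at least $cmL$.
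2. *Near the mirror point.* Here $|\Pi|\le CL/\kappa$, and the area is at most $CwL$.
3. *Near the $y_j$.* Here $|\Pi|\le C\kappa^{-1}L^{n_s/2}\le CL^{s+1}$, and the area is bounded.

Together these give
$$cmL\le C\Big(1+\frac1{\kappa K}\Big)\max_{\phi\in\Phi(y,L,K)}|\langle\psi,\phi\rangle|+C\frac{wL^2}\kappa+CL^{s+1}.$$
Since $|u(y)|\le m$, the lemma follows. □
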